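# Exact minimax risk of network membership estimation under arbitrary degree heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately can the mixed membership of a given node be estimated, and how does this depend on the degrees of the other nodes? For the degree-corrected mixed membership model, Ke and Wang found the optimal rate up to a logarithmic factor, provided that the signal at a node of average degree is strong. We determine the minimax risk itself, node by node and with its constant, for weakly contrasted communities whose memberships are drawn from an unknown distribution. Along a direction with eigenvalue $\beta$, the standardized squared error at node $i$ is $1/(1+\gamma\theta_i)$, where $\theta_1,\ldots,\theta_n$ are the degree parameters and $\gamma$ solves $\beta^2\sum_j\theta_j^2/(1+\gamma\theta_j)=1$. Our upper and lower bounds agree up to a factor $1+\epsilon$ in $\beta$, with no lower bound on the average degree and no condition on the shape of the degree distribution. It follows that $\beta\|\theta\|=1$ is the sharp threshold for estimation, and that hubs can be estimated accurately when typical nodes cannot be estimated at all. The risk is attained in polynomial time. When $\beta\le(\log n)^{-2}$, the algorithm needs only the graph and the number of communities.

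**Keywords.** DCMM, Kesten–Stigum threshold, least-favorable configuration, Pinsker's theorem, power law, sample splitting.

## 1 Introduction

Let $A$ be the adjacency matrix of an undirected network with $n$ nodes and $K$ overlapping communities. Node $i$ divides its affiliation among the communities according to a probability vector $\pi_i\in\mathbb R^K$, which we want to learn from $A$.

A node is understood through its neighbors, and a neighbor is useful only to the extent that it is understood itself. Ke and Wang (2022) studied the effect of degree heterogeneity when most neighbors can be estimated well. In a network with many low-degree nodes and weak communities this need not hold, and the accuracy at each node depends on the whole degree sequence. We find this dependence exactly.

### 1.1 The DCMM model and the exact risk

In the degree-corrected mixed membership (DCMM) model (Jin et al., 2017; Zhang et al., 2020), edges are independent given the memberships, and
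$$\mathbb P(A_{ij}=1)=\Omega_{ij}=\theta_i\theta_j\,\pi_i'P\pi_j,\qquad i<j .$$
The degree parameters $\theta_i>0$ are deterministic. The $\pi_i$ are drawn independently from a distribution $Q$ with mean $\bar\pi$. We take $K$ fixed, $P$ and $\mathbb E\pi_i\pi_i'$ positive definite, and $P\bar\pi=\mathbf 1_K$. The last condition says that expected degrees do not reveal memberships. All of $\theta,P,Q$ may depend on $n$.

Put $p=K-1$. Since $\pi_i'P\pi_j=1+(\pi_i-\bar\pi)'P(\pi_j-\bar\pi)$, there is an affine bijection $\pi_i\mapsto y_i\in\mathbb R^p$ such that
$$\Omega_{ij}=\theta_i\theta_j(1+y_i'y_j),\qquad \mathbb Ey_i=0,\qquad \mathbb Ey_iy_i'=\Lambda=\operatorname{diag}(\beta_1,\ldots,\beta_p). \tag{1.1}$$
Here $\beta_1\ge\cdots\ge\beta_p>0$ are the nontrivial eigenvalues of $P\,\mathbb E\pi_i\pi_i'$. The map is an isometry: $\|y_i-y_j\|^2=(\pi_i-\pi_j)'P(\pi_i-\pi_j)$. The standardized vectors $x_i=\Lambda^{-1/2}y_i$ form the simplex-shaped point cloud that spectral methods try to recover.

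The model identifies the $y_i$ up to a common rotation. For weights $g_i\ge0$ summing to one, we use the loss
$$\mathcal L_g(\hat y,y)=\min_{O'O=I}\sum_i g_i\|\hat y_i-Oy_i\|^2 .$$
Taking $g$ uniform on a small group of nodes measures the error on that group.

For $\beta\|\theta\|>1$, let $\gamma(\beta)$ be the positive root of
$$\beta^2\sum_{j=1}^n\frac{\theta_j^2}{1+\gamma\theta_j}=1 , \tag{1.2}$$
and let $\gamma(\beta)=0$ otherwise. Our main result is that the minimax risk at node $i$ is
$$\sum_{k=1}^{p}\frac{\beta_k}{1+\gamma(\beta_k)\,\theta_i}, \tag{1.3}$$
up to replacing $\gamma(\beta_k)$ by $\gamma((1\pm\epsilon)\beta_k)$. As in Pinsker (1980), the least-favorable distribution is nearly Gaussian and the optimal rule is a linear shrinkage.

The expected degree of node $i$ is about $w_i=\theta_i\|\theta\|_1$. So (1.2) defines a *critical degree* $w_*=\|\theta\|_1/\gamma$, and the unexplained fraction of variance at node $i$ is $1/(1+w_i/w_*)$. An oracle who knew all the other memberships would have $w_*=\beta^{-2}$. The true critical degree can be much larger.

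Sharp constants in $\beta$ are needed even to find the order of the risk. For a power law with density exponent 3, losing a constant factor in $\beta$ can change $w_*$ by a power of $n$ (Example 3).

### 1.2 A method that attains the exact risk

If the memberships of some seed nodes were known, a linear message-passing scheme would spread this information and reach (1.3). Because the scheme is linear, its output lies in a subspace that can be computed without knowing the seed memberships. This subspace is small enough for a vanishing fraction of held-out edges to locate the signal inside it. We call the resulting method *Seeded Subspace Regression* (SSR).

The analysis needs neither a sharp bound on an extreme eigenvalue nor a locally tree-like graph. One argument therefore covers all degree sequences.

### 1.3 Connections to the literature

Write $\bar d=\|\theta\|_1^2/n$ for the average degree. For fixed $K$, the upper bound of Ke and Wang (2022) requires $\beta_p^2\bar d\gg\log n$. It loses a factor $\sqrt{\log n}$ in the $\ell^1$-loss, and its node-wise form stops improving at the average degree. Park and Arroyo (2026) give a multilayer lower bound of the same order as that of Ke and Wang. Formula (1.3) has none of these restrictions. On the other hand, Ke and Wang allow growing $K$, deterministic memberships and non-vanishing $\beta_k$, and they include the vertex hunting step.

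Exact Bayes risks are known for homogeneous models with a known prior (Deshpande et al., 2017; Lelarge and Miolane, 2019). They are also known for fixed profiles of unequal noise (Behne and Reeves, 2022; Guionnet et al., 2022; Pak et al., 2023). For finitely many degree classes of comparable size, (1.2) is the Gaussian-prior fixed point of those papers. We show that it gives the minimax risk for arbitrary degree sequences, including those in which the informative nodes span many scales and carry a vanishing share of the edges. We also show that it can be attained without knowing the model.

The threshold $\beta\|\theta\|=1$ is the Kesten–Stigum threshold. Gulikers et al. (2017, 2018) established it for two-block models with a fixed degree distribution, under boundedness or tail conditions. Jin et al. (2021) found its order for global testing. For equal expected degrees, it is reached by counting walks (Hopkins and Steurer, 2017) and by the Bethe Hessian (Stephan and Zhu, 2025; Dong and McKenzie, 2026). Dall'Amico et al. (2021) argued that degree regularization should depend on the signal strength. Wang and Wang (2026) recover the labels of hubs in a preferential attachment model.

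We borrow several tools. Propagating messages along paths with distinct colors is color coding (Alon et al., 1995), which Hopkins and Steurer (2017) used for block models. Revealing a few labels to weaken posterior correlations is the pinning method (Montanari, 2008). Truncating a matrix sum that has only second moments follows Minsker (2018).

Section 2 describes SSR and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds. Section 6 concludes.

**Notations.** We write $V=\|\theta\|_1$, $\Theta=\operatorname{diag}(\theta)$, $\Sigma=\operatorname{diag}(1,\Lambda)$, $\xi_i=(1,y_i')'$ and $\bar x_i=(1,x_i')'$. The matrix $\Xi$ has rows $\xi_i'$, so $\Omega=\Theta\Xi\Xi'\Theta$. Coordinates of $\mathbb R^K$ are numbered $0,\ldots,p$, those of $\mathbb R^p$ are numbered $1,\ldots,p$, and $e_k$ is a standard basis vector. For $u\in\mathbb R^n$,
$$\|u\|_\theta^2=\sum_j\theta_ju_j^2,\qquad m(u)=\sum_j\theta_ju_jx_j\in\mathbb R^p .$$
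"With high probability" (w.h.p.) means with probability $1-O(n^{-10})$. The constants $c,C>0$ do not depend on $n$.

## 2 A new algorithm

### 2.1 Where the equation comes from

This subsection is motivation only. Let $K=2$. Suppose that $u$ is independent of row $i$ of $A$, with $\theta'u=0$, $m(u)=1$ and $\|u\|_\theta^2=1/S$. Then $\sum_jA_{ij}u_j$ has mean $\beta\theta_ix_i$ and variance about $\theta_i/S$. The best linear predictor of $x_i$ has error $1/(1+\beta^2S\theta_i)$. These predictors form a new vector, for which
$$S_{\rm new}=\sum_i\theta_i\,\frac{\beta^2S\theta_i}{1+\beta^2S\theta_i}.$$
With $\gamma=\beta^2S$, the nonzero fixed point is (1.2). The task is to start this iteration without labels, and to keep the independence while reusing the same edges.

### 2.2 The SSR algorithm

Let $\ell=\lceil(\log\log n)^2\rceil$ and $\rho=1-2/\ell$. We first make the following independent random choices.

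- Each node is put in one of $\ell$ *folds* $\mathcal F_c$, $c\in\mathbb Z/\ell\mathbb Z$, uniformly.
- Each node $i$ receives one of $\ell^2$ *colors* $b(i)$, uniformly.
- Each node is *marked* with probability $(\log n)^{-8}$.
- Each edge is put in one of three graphs $B,B^{(1)},B^{(2)}$, with probabilities $\rho,1/\ell,1/\ell$.

For a matrix $U$ with $r$ columns and rows $U_j'$, we estimate $U'\Omega U$ by
$$\hat M^{(s)}(U)=\ell\sum_{i,j}B^{(s)}_{ij}\,U_iU_j'\;\mathbf 1\{\|U_i\|\|U_j\|\le\sqrt r\},\qquad s=1,2 .$$

Steps 1–3 are run separately for each fold $c$. In them, $\mathcal N$ is the set of nodes outside $\mathcal F_c\cup\mathcal F_{c+1}$, and no edge touching $\mathcal F_c$ enters the construction of the subspaces.

**1. Degrees.** For $j\notin\mathcal F_{c+1}$ put
$$\hat w_j=\frac\ell\rho\sum_{i\in\mathcal F_{c+1}}B_{ij},\qquad \hat V^2=\frac{\ell^2}\rho\sum_{i,i'\in\mathcal F_{c+1}}B_{ii'},\qquad \hat\theta_j=\hat w_j/\hat V .$$
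Call $j$ *retained* if $\hat w_j\ge\log^2n$. If $\theta$ is known, instead put $\hat\theta=\theta$ and $\hat V=V$, and retain every node. Below, "orthonormal" refers to the inner product $\sum_j\hat\theta_ju_jv_j$.

**2. Seeded subspaces.** Let $\gamma$ range over the powers of $1+1/\ell$ in $[1,2n]$. Put $a_j=1/(1+\gamma\hat\theta_j)$ for retained nodes and $a_j=0$ for the others. The *seeds* are the marked, retained nodes of $\mathcal N$ with $\gamma\hat\theta_j\ge(\log n)^{-2}$.

For a set $T$ of at most $\ell$ colors, let $\mathcal N_T=\{j\in\mathcal N:b(j)\notin T\}$. Given a vector $\phi$ supported on the seeds and scalars $\alpha_T$, define vectors $u^T$ on $\mathcal N_T$ as follows. If $|T|=\ell$, then $u^T$ is the restriction of $\phi$. Otherwise
$$u_i^T=a_i\sum_{j\in\mathcal N_{T'}}B_{ij}\,(u_j^{T'}-\alpha_{T'}),\qquad T'=T\cup\{b(i)\}. \tag{2.1}$$
Let $\mathcal U_\gamma$ be the range of the linear map $(\phi,\alpha)\mapsto u^\emptyset$.

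**3. Reduction.** For each $\gamma$, take an orthonormal basis $U_\gamma$ of $\mathcal U_\gamma$. Keep the vectors $U_\gamma v$, where $v$ runs over the top $K$ eigenvectors of $\hat M^{(1)}(U_\gamma)$. Let $U^c$ be an orthonormal basis for the span of all kept vectors and the indicator of the retained nodes of $\mathcal N$. For $i\in\mathcal F_c$ put
$$Z_i=\rho^{-1}\sum_jB_{ij}U^c_j .$$

**4. A common frame.** Let $\mathbf U=[\hat V^{-1/2}\mathbf 1_n,U^1,\ldots,U^\ell]$, with $\hat V$ from fold 1, and let $\hat{\mathbf M}=\hat M^{(2)}(\mathbf U)$. Let $\hat{\mathbf h}$ be the first column of $\hat{\mathbf M}$ divided by the square root of its first entry. Let $\hat{\mathbf H}_1\hat{\mathbf H}_1'$ be the best positive semidefinite approximation of rank $p$ to $\hat{\mathbf M}-\hat{\mathbf h}\hat{\mathbf h}'$. Let $\hat H^c$ be the block of rows of $[\hat{\mathbf h},\hat{\mathbf H}_1]$ that corresponds to $U^c$.

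**5. The covariance.** For each color $b$, compute the following matrix, where $^+$ denotes the pseudo-inverse:
$$(\hat H^1)^+\sum_{i\in\mathcal F_1,\ b(i)=b}\Big(Z_iZ_i'-\rho^{-2}\sum_jB_{ij}U^1_j(U^1_j)'\Big)\,\big((\hat H^1)^{+}\big)'.$$
Divide its lower right $p\times p$ block by its upper left entry. Let $\hat\Lambda$ be the entrywise median over $b$, and put $\hat\Sigma=\operatorname{diag}(1,\hat\Lambda)$.

**6. Shrinkage.** For a retained $i\in\mathcal F_c$, put
$$\hat\xi_i=\big(\hat\Sigma^{-1}+\hat\theta_i(\hat H^c)'\hat H^c\big)^{-1}(\hat H^c)'Z_i .$$
Let $\hat y_i$ be its last $p$ coordinates, projected onto the unit ball. Put $\hat y_i=0$ if $i$ is not retained or a step is undefined.

There are $n^{o(1)}$ sets $T$, so SSR runs in polynomial time.

## 3 Main results

For a constant $c_0>0$, we assume
$$\theta_{\max}\le n^{-c_0},\qquad \beta_1\to0,\qquad \beta_p\ge c_0\beta_1 . \tag{3.1}$$
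The first condition makes each edge probability small. It places no limit on $\theta_{\max}/\theta_{\min}$ and allows $\bar d$ to be bounded.

Let $\mathcal Q_L$ be the class of pairs $(P,Q)$ that have the given eigenvalues $\beta_k$ and satisfy $\|x_i\|\le L$ almost surely. Write
$$\mathcal R_i(t)=\sum_{k=1}^p\frac{\beta_k}{1+\gamma(t\beta_k)\theta_i},\qquad \mathcal R_g(t)=\sum_ig_i\mathcal R_i(t).$$

### 3.1 The error of SSR

**Theorem 3.1.** *Fix $L$ and $\epsilon\in(0,1)$. Assume (3.1) and $\beta_p\|\theta\|\ge1+c_0$. Suppose that either $\theta$ is known or $\beta_1\le(\log n)^{-2}$. Then there is a random orthogonal matrix $O$ such that, uniformly over all nodes $i$ and all $(P,Q)\in\mathcal Q_L$, the output of SSR satisfies*
$$\mathbb E\|\hat y_i-Oy_i\|^2\le(1+o(1))\,\mathcal R_i(1-\epsilon).$$

### 3.2 A matching lower bound

**Theorem 3.2.** *Fix $\epsilon\in(0,1)$ and assume (3.1). There is a constant $L_\epsilon$ and, for large $n$, a model in $\mathcal Q_{L_\epsilon}$ with the following properties. They hold even for estimators that know $(\theta,P,Q)$.*

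*(a) Every estimator of $y_i$ based on $A$ and on the memberships of any $\lceil\log^2n\rceil$ other nodes has $\mathbb E\|\hat y_i-y_i\|^2\ge(1-o(1))\mathcal R_i(1+\epsilon)$, uniformly in $i$.*

*(b) If $\max_ig_i\le(\log n)^{-3}$, every estimator based on $A$ has $\mathbb E\mathcal L_g\ge(1-o(1))\mathcal R_g(1+\epsilon)$.*

**Corollary 3.1.** *Assume (3.1), $\beta_p\|\theta\|\ge1+c_0$ and $\max_ig_i\le(\log n)^{-3}$. For $L\ge L_\epsilon$, the minimax risk at the degree sequence $\theta$ satisfies*
$$(1-o(1))\,\mathcal R_g(1+\epsilon)\le\inf_{\hat y}\sup_{\mathcal Q_L}\mathbb E\mathcal L_g\le(1+o(1))\,\mathcal R_g(1-\epsilon).$$
*If the $\beta_k$ are equal, in particular if $K=2$, the condition on $\beta_p\|\theta\|$ can be dropped.*

For the last claim, use $\hat y=0$ when $(1-\epsilon)\beta_1\|\theta\|\le1$. Theorem 3.2 also shows that if $\beta_1\|\theta\|\le1-c_0$, then $\hat y_i=0$ is asymptotically minimax at every node, however large its degree.

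### 3.3 The effect of degree heterogeneity

**Example 1 (Strong signal).** The function $t\mapsto t^2/(1+\gamma t)$ is convex and at most $t/\gamma$. By Jensen's inequality and (1.2),
$$\beta^2V\Big(1-\frac1{\beta^2\bar d}\Big)\le\gamma(\beta)\le\beta^2V .$$
If $\beta_p^2\bar d\to\infty$ at any speed, then (1.3) is $(1+o(1))\sum_k\beta_k/(1+\beta_k^2w_i)$ for every degree sequence. This range contains the signal strengths treated by Ke and Wang. There is no logarithmic factor, and the error keeps decreasing above the average degree.

**Example 2 (Heterogeneity helps).** By the same convexity, spreading out the $\theta_j$ while keeping their sum fixed can only increase $\gamma$. So it can only decrease the risk at a node of given degree. For $K=2$ and $g_i\propto\theta_i$, equation (1.2) gives
$$\frac{\mathcal R_g(1)}\beta=1-\frac{\gamma(\beta)}{\beta^2V}\le\min\Big\{1,\frac1{\beta^2\bar d}\Big\},$$
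with equality for equal degrees. The unweighted average loss can still increase, because there may be more low-degree nodes.

**Example 3 (Power laws).** Let $w_j=\min\{w_0(n/j)^{1/a},n^{0.4}\}$ with $w_0$ fixed, so that $\bar d$ is bounded. Let $\beta\to0$ with $1/\beta=n^{o(1)}$. For $1<a<2$, comparing (1.2) with an integral gives
$$w_*\sim w_0\Big(\frac{\sin(\pi(a-1))}{\pi(a-1)\,\beta^2w_0}\Big)^{1/(2-a)} .$$
Thus node $i$ can be estimated consistently if and only if $w_i\gg\beta^{-2/(2-a)}$, whereas the oracle needs only $w_i\gg\beta^{-2}$.

For $a=2$ and $\beta^2w_0=1/(\nu\log n)$ with $0<\nu<0.4$, the same calculation gives $w_*=n^{\nu+o(1)}$. Our bounds identify the exponent $\nu$.

**Remark (From $y_i$ to $\pi_i$).** Suppose $Q$ gives mass at least $c_0$ to each pure membership, and let $I$ be a set of $\lceil\log^2n\rceil$ nodes named in advance, such as known hubs. W.h.p. $I$ contains a pure node of each community. The $K$ points $\hat y_j$, $j\in I$, that span the largest volume are then within $C\max_{j\in I}\|\hat y_j-Oy_j\|$ of the rotated vertices. Project $\hat y_i$ onto this simplex and let $\hat\pi_i$ be its barycentric coordinates. By the triangle inequality, up to relabeling, $\mathbb E(\hat\pi_i-\pi_i)'P(\hat\pi_i-\pi_i)$ obeys the bound of Theorem 3.1 whenever $\sum_{j\in I}\mathcal R_j(1-\epsilon)=o(\mathcal R_i(1-\epsilon))$.

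## 4 Proof of the upper bound

Decreasing $\epsilon$ strengthens the claim, so we may assume $(1-\epsilon)\beta_p\|\theta\|\ge1+c_0/2$. Put $\gamma_k=\gamma((1-\epsilon)\beta_k)$. The denominators in (1.2) lie between $\gamma\theta_j$ and $1+\gamma\theta_{\max}$. Hence
$$\gamma_k\theta_{\max}\ge c_0,\qquad \beta_1^2\|\theta\|^2\le C\gamma_k\theta_{\max},\qquad \gamma_k\le\beta_k^2V . \tag{4.1}$$
In particular $V\ge n^{c_0}$ for large $n$.

### 4.1 Degrees and held-out edges

**Lemma 4.1.** *Suppose $\theta$ is unknown. W.h.p. the following hold in every fold. We have $\hat V=(1+o(1))V$. Every $j\notin\mathcal F_{c+1}$ with $w_j\ge2\log^2n$ is retained. Every retained $j$ has $w_j\ge\frac12\log^2n$ and*
$$|\hat\theta_j/\theta_j-1|\le C\sqrt{\ell\log n/w_j}\le(\log n)^{-1/3}.$$

*Proof.* By Bernstein's inequality, $\ell\sum_{i\in\mathcal F_{c+1}}\theta_i\xi_i=Ve_0+O(\sqrt V)$ w.h.p. Given the memberships and folds, $\hat w_j$ and $\hat V^2$ therefore have means $w_j$ and $V^2$, up to factors $1+O(V^{-1/2})$. Now apply Chernoff bounds and use $w_j\le V$. ∎

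**Lemma 4.2.** *Let $U\in\mathbb R^{n\times r}$, $r\le n$, be determined by the memberships, the random choices for nodes, and the graphs preceding $B^{(s)}$ in the list $B,B^{(1)},B^{(2)}$. Let $\kappa\ge1$. W.h.p., if $U'\Theta U\preceq\kappa I$, then*
$$\|\hat M^{(s)}(U)-U'\Omega U\|\le C\kappa^2\ell\log n\,\big(\sqrt r+\theta_{\max}\|\theta\|\big).$$

*Proof.* Let $\tilde A$ be the sum of the preceding graphs, and let $\tilde\rho$ be the probability that an edge goes to one of them. Given the preceding information, the $B^{(s)}_{ij}$ for $i<j$ are independent, and $\ell B^{(s)}_{ij}$ has mean
$$\tilde\Omega_{ij}=\Omega_{ij}\frac{1-\tilde A_{ij}}{1-\tilde\rho\,\Omega_{ij}}\le3\theta_i\theta_j .$$
Put $\tilde\Omega_{ii}=0$. There are three errors to bound.

*Fluctuation.* The summands of $\hat M^{(s)}$ have norm at most $\ell\sqrt r$. Since $\sum_j\theta_j\|U_j\|^2\le\kappa r$, their total matrix variance is at most $C\ell\kappa^2r$. The matrix Bernstein inequality (Tropp, 2012) bounds the fluctuation by $C\kappa\ell\sqrt r\log n$.

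*Truncation.* Use $\mathbf 1\{t>\sqrt r\}\le t/\sqrt r$. For a unit vector $v$, the bias in the quadratic form is at most
$$3r^{-1/2}\Big(\sum_j\theta_j|v'U_j|\,\|U_j\|\Big)^2\le3\kappa^2\sqrt r .$$

*Conditioning.* Given only the memberships, the entries of $\Theta^{-1/2}(\tilde\Omega-\Omega)\Theta^{-1/2}$ above the diagonal are independent and centered. All entries are $O(\theta_{\max})$, and each row has total variance $O(\theta_{\max}^2\|\theta\|^2)$. By matrix Bernstein, this matrix has norm at most $C(1+\theta_{\max}\|\theta\|)\log n$. Multiplying by $\|\Theta^{1/2}U\|^2\le\kappa$ finishes the proof. ∎

### 4.2 The seeded subspace contains an optimal vector

**Lemma 4.3.** *Fix a fold and $k\in\{1,\ldots,p\}$, and write $\beta=\beta_k$. There is a grid value $\gamma\in[\gamma_k,\beta^2V]$ such that, with $S=\gamma/\beta^2$, the following hold w.h.p.*

*(a) $\dim\mathcal U_\gamma\le C\beta^2S^2/\log^4n$.*

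*(b) The sum of $\theta_j$ over the retained nodes of $\mathcal N$ is at least $S/2$.*

*(c) Some $u\in\mathcal U_\gamma$ has $m(u)=e_k+o(1)$, $\theta'u=o(1)$ and $\|u\|_\theta^2\le1/S$.*

*Proof.* **Choice of $\gamma$.** Let $\psi(\gamma)$ be the left side of (1.2). Then $\psi(\gamma_k)\ge1+2\epsilon$ and $\psi(n)\le1$. One grid step changes $\psi$ by a factor at most $1+1/\ell$, and there are $O(\ell\log n)$ steps. So some grid value $\gamma\ge\gamma_k$ has $\psi(\gamma)\ge1+\epsilon$ and is followed by a drop in $\psi$ of at least $c/(\ell\log n)$. By convexity, $-\gamma\psi'(\gamma)\ge c/\log n$. That is,
$$\beta^2\sum_j\frac{\gamma\theta_j^3}{(1+\gamma\theta_j)^2}\ge\frac c{\log n}. \tag{4.2}$$
Also $\psi(\gamma)\le C$ and $\gamma\le\beta^2V$. By (4.1), for large $n$,
$$\theta_{\max}/S\le n^{-2c_0},\qquad \beta^2S^2\ge n^{2c_0}. \tag{4.3}$$

**The seeds.** A node with $\gamma\theta_j\ge\frac12(\log n)^{-2}$ contributes at least $c/(\beta^2S^2\log^4n)$ to $\psi(\gamma)$. So there are at most $C\beta^2S^2\log^4n$ such nodes, and w.h.p. at most $C\beta^2S^2/\log^4n$ seeds. There are only $n^{o(1)}$ scalars $\alpha_T$. This proves (a).

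Nodes with $\gamma\theta_j<2(\log n)^{-2}$ contribute $O((\log n)^{-2})$ to (4.2) in total. Any other node contributes at most $\theta_j/S$, so the other nodes have $\sum\theta_j\ge cS/\log n$. Those in $\mathcal N$ are all retained: when $\theta$ is unknown, $w_j\ge\gamma\theta_j/\beta^2\ge2\log^2n$.

Let $I_0$ be the set of these nodes that are marked and lie in $\mathcal N$. It is independent of the memberships. W.h.p. it consists of seeds, and $S_0:=\sum_{j\in I_0}\theta_j\ge cS/\log^9n$.

**Weighted sums.** With sums over $\mathcal N$, put $s=\sum a_j\theta_j^2$ and $W=s^{-1}\sum a_j\theta_j^2x_jx_j'$. We claim that w.h.p.
$$\begin{gathered}\beta^2s=\psi(\gamma)+o(1),\qquad \|W-I\|\le C(\log n)^{-1/3},\\ \sum a_j\theta_j^2x_j=o(s),\qquad \sum a_j^2\theta_j^2\big(1+\gamma\theta_jx_j(k)^2\big)=(1+o(1))s.\end{gathered} \tag{4.4}$$
With $1/(1+\gamma\theta_j)$ in place of $a_j$, these follow from Bernstein's inequality, since each summand is $O(\theta_{\max}^2)$. Passing to $a_j$ changes retained terms by a factor $1+O((\log n)^{-1/3})$. The unretained nodes have $\beta^2\sum\theta_j^2\le2(\log n)^{-2}$. This proves (4.4). Part (b) follows because $\gamma a_j\theta_j\le1+o(1)$.

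The colors are independent of the $a_j$ and $x_j$. Put $\tau=n^{-c_0/2}$. By Bernstein's inequality, w.h.p. each color contributes $\ell^{-2}(W+O(\tau))$ to $W$.

**Choice of $(\phi,\alpha)$.** The matrix $F=W\Lambda/\beta$ is self-adjoint for the inner product defined by $\Lambda/\beta$. Moreover $\|Fe_k-e_k\|\le C(\log n)^{-1/3}$. Let $m_0$ be the projection of $e_k$ onto the eigenspaces of $F$ with eigenvalues within $(\log n)^{-1/6}$ of one. Then
$$F^tm_0=e_k+o(1)\quad\text{uniformly for }0\le t\le\ell .$$
Take $\phi_j=x_j'm_0/((1-1/\ell)S_0)$ on $I_0$ and zero elsewhere. Take $\alpha_T$ to be the $\theta$-weighted mean of $u^T$ over $\mathcal N_T$. For the analysis, divide the right side of (2.1) by $\rho\beta s(1-|T|/\ell^2)$. This factor depends on $T$ only through $|T|$, so it does not change $\mathcal U_\gamma$.

**Induction.** Let $t=\ell-|T|$ and $v_t=S^{-1}\max\{1,(1+\epsilon/2)^{-t}\log^{10}n\}$. We show that for a large constant $C_1$, w.h.p. every $T$ satisfies
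$$\|m(u^T)-F^tm_0\|\le C_1^{t+1}\tau,\qquad \|u^T\|_\theta^2\le v_t,\qquad \|u^T\|_\infty\le\frac{(\log n)^{10+2t}}S . \tag{4.5}$$
Note that $C_1^\ell$ and $(\log n)^{\ell}$ are $n^{o(1)}$. For $t=0$, (4.5) follows from Bernstein's inequality and the bound on $S_0$.

Suppose (4.5) holds at level $t$ for a vector $u=u^{T'}$, and let $\tilde u=u-\alpha_{T'}$. Then $\theta'\tilde u=0$, $\|\tilde u\|_\theta\le\|u\|_\theta$ and $\|\tilde u\|_\infty\le2\|u\|_\infty$. By Hoeffding's inequality for $\sum_{\mathcal N_{T'}}\theta_jx_j$ and by (4.3),
$$\|m(\tilde u)-m(u)\|\le C\sqrt{\theta_{\max}v_t\log n}\le\tau .$$

Now fix $T$ at level $t+1$ and a color $b\notin T$, and let $T'=T\cup\{b\}$. The edges from color $b$ to $\mathcal N_{T'}$ enter neither $\tilde u$ nor the weights $a_j$. Condition on everything except these edges. The entries $u_i^T$ with $b(i)=b$ are then independent, and since $\theta'\tilde u=0$,
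$$\mathbb Eu_i^T=\frac{a_i\theta_i\;x_i'\Lambda\,m(\tilde u)}{\beta s(1-|T|/\ell^2)},\qquad \operatorname{Var}(u_i^T)\le(1+o(1))\frac{a_i^2\theta_iv_t}{\beta^2s^2}. \tag{4.6}$$

*The third bound in (4.5).* The mean in (4.6) is $O(1/S)$ and the variance is $O(v_t/S)$. Each edge contributes $O(\beta\|u\|_\infty)$. Bernstein's inequality gives the bound at level $t+1$.

*The first bound.* The sum $\sum_{b(i)=b}\theta_ix_iu_i^T$ has mean $(F+O(\tau))m(\tilde u)/(\ell^2-|T|)$. Its variance is $O(\theta_{\max}v_t)$, and each edge contributes at most $n^{o(1)}\theta_{\max}/S$. By (4.3) its fluctuation is at most $n^{-c_0+o(1)}$ w.h.p. Summing over the $\ell^2-|T|$ colors gives the bound at level $t+1$.

*The second bound.* By the third bound, we may truncate each $\theta_i(u_i^T)^2$ at $n^{o(1)}\theta_{\max}/S^2$. Bernstein's inequality then shows that their sum over a color exceeds its conditional mean by at most $n^{-c_0+o(1)}/S$. We have $\Lambda m(\tilde u)/\beta=e_k+o(1)$ and $v_t\ge1/S=\beta^2/\gamma$. So (4.6) and (4.4) give
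$$\|u^T\|_\theta^2\le\frac{(1+o(1))\,v_t}{\beta^2s^2}\sum_ia_i^2\theta_i^2\big(1+\gamma\theta_ix_i(k)^2\big)=\frac{(1+o(1))\,v_t}{\psi(\gamma)}\le v_{t+1}.$$

This closes the induction. Since $\ell\gg\log\log n$, we have $v_\ell=1/S$. It remains to bound $\theta'u^\emptyset$. By (4.6) and (4.4), the conditional means of its color contributions add up to $o(1)$. Their fluctuations are bounded as for $m(u^T)$. This proves (c). ∎

### 4.3 Reduction and calibration

For a given fold, write $U=U^c$, $H=U'\Theta\Xi$ and $G=H\Sigma^{1/2}$. The matrix $U$ has $D=O(\ell\log n)$ columns, and $U'\Theta U=I+o(1)$ by Lemma 4.1. For $z=Uf$, the vector $G'f$ has coordinates $(\theta'z,\Lambda m(z))$. Put $\gamma_0=\gamma_1$.

**Lemma 4.4.** *W.h.p. there are $f_0,\ldots,f_p\in\mathbb R^D$ with $G'f_k=e_k+o(1)$ and $\|f_k\|^2\le(1+o(1))/\gamma_k$. In particular $\sigma_{\min}(G)^2\ge c\gamma_p$.*

*Proof.* Let $z_0$ be the indicator of the retained nodes of $\mathcal N$, scaled so that $\theta'z_0=1$. Then $\|m(z_0)\|\le L$, and $\|z_0\|_\theta^2\le2/S$ for each of the values $S$ in Lemma 4.3. Its coordinate vector serves as $f_0$.

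Fix $k\ge1$ and take $\gamma,S,u$ from Lemma 4.3. Let $\delta$ be the error bound of Lemma 4.2 for $U_\gamma$. By Lemma 4.3(a) and (4.1),
$$\frac\delta{\beta_kS}\le C\ell\log n\,\big((\log n)^{-2}+\theta_{\max}^2\big)\to0 .$$
Put $H_\gamma=U_\gamma'\Theta\Xi$, so that $U_\gamma'\Omega U_\gamma=H_\gamma H_\gamma'$ has rank at most $K$. Let $\Pi$ project onto the top $K$ eigenvectors of $\hat M^{(1)}(U_\gamma)$. The remaining eigenvalues are at most $\delta$ by Weyl's inequality, so
$$\|(I-\Pi)H_\gamma\|^2\le2\delta .$$
Apply $\Pi$ to the coordinates of $u$, obtaining a vector $\check u$ in the range of $U$. Then $\|\check u\|_\theta^2\le(1+o(1))/S$ and
$$\|\Xi'\Theta(\check u-u)\|^2\le C\delta/S=o(\beta_k).$$
Hence $m(\check u)=e_k+o(1)$ and $\theta'\check u=o(1)$. Take $f_k$ to be the coordinate vector of $(\check u-(\theta'\check u)z_0)/\beta_k$. ∎

**Lemma 4.5.** *W.h.p. there is an orthogonal $O$ such that, in all folds, $\hat G:=\hat H^c\operatorname{diag}(1,O)\Sigma^{1/2}$ satisfies $\|\hat G-G\|=o(1)$.*

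*Proof.* Let $\mathbf H=\mathbf U'\Theta\Xi$. Since $\mathbf U'\Theta\mathbf U\preceq C\ell I$, we have $\|\mathbf H\|^2\le C\ell V$. Lemma 4.2 gives $\|\hat{\mathbf M}-\mathbf H\mathbf H'\|\le\delta$ with $\delta=n^{o(1)}(1+\theta_{\max}\|\theta\|)$. By (4.1),
$$\delta^2/V\le\delta^2\beta_1^2/\gamma_p\le n^{-c_0+o(1)} . \tag{4.7}$$

By Hoeffding's inequality, the first row of $\mathbf H$ makes an angle $O(\sqrt{\theta_{\max}\log n/V})$ with $e_0$. Multiply $\mathbf H$ on the right by a rotation of this angle that aligns the two, and write the result as $[\mathbf h,\mathbf H_1]$. This changes $\mathbf H$ by $o(1)$ and leaves $\mathbf H\mathbf H'$ unchanged.

The first row of $\mathbf H_1$ is zero. So $\mathbf h$ is obtained from $\mathbf H\mathbf H'$ exactly as $\hat{\mathbf h}$ is obtained from $\hat{\mathbf M}$. The first entry of $\mathbf H\mathbf H'$ is $(1+o(1))V$, and therefore
$$\|\hat{\mathbf h}-\mathbf h\|\le C\delta\sqrt{\ell/V},\qquad \|\hat{\mathbf H}_1\hat{\mathbf H}_1'-\mathbf H_1\mathbf H_1'\|\le C\ell\delta .$$
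For matrices $X,\hat X$ with $p$ columns, Lemma 5.4 of Tu et al. (2016) gives
$$\min_O\|\hat XO-X\|_F\le C\|\hat X\hat X'-XX'\|_F/\sigma_p(X).$$
By Lemma 4.4, $\sigma_p(\mathbf H_1)^2\ge c\gamma_p/\beta_1$. The claim now follows from (4.7). ∎

From now on we write the formulas for $O=I$. In general, $y_i$ and $\Lambda$ are replaced by $Oy_i$ and $O\Lambda O'$.

The matrices $U$ and $G$ do not depend on the memberships or edges of the nodes in $\mathcal F_c$. Condition on the data that determine them, and on the high-probability event that $U'\Theta U=I+o(1)$ and Lemma 4.4 holds. For $i\in\mathcal F_c$,
$$Z_i=\theta_iG\bar x_i+\zeta_i,\qquad \mathbb E[\zeta_i\mid x_i]=0,\qquad \operatorname{Cov}(\zeta_i\mid x_i)\preceq(1+o(1))\theta_iI , \tag{4.8}$$
independently over $i$.

**Lemma 4.6.** *W.h.p. $\|\hat\Lambda-\Lambda\|=o(\beta_1)$.*

*Proof.* Take sums over the nodes of one color in fold 1, and put $q=\sum\theta_i^2$. Since $\|\theta\|\ge1$, w.h.p. $q\ge1/(2\ell^3)$ and $\sum\theta_i^2\bar x_i\bar x_i'=q(I+o(1))$. The sum in Step 5 equals
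$$G\Big(\sum\theta_i^2\bar x_i\bar x_i'\Big)G'+GE+E'G'+\sum\Delta_i ,$$
where $E=\sum\theta_i\bar x_i\zeta_i'$ and $\Delta_i=\zeta_i\zeta_i'-\rho^{-2}\sum_jB_{ij}U_jU_j'$. With $\mu_j=\rho\Omega_{ij}$,
$$\rho^2\Delta_i=\sum_{j\ne l}(B_{ij}-\mu_j)(B_{il}-\mu_l)U_jU_l'+\sum_j(\mu_j^2-2\mu_jB_{ij})U_jU_j' .$$
Given the memberships, $\|\mathbb E\Delta_i\|\le C\theta_i^2$ and $\mathbb E\|\Delta_i-\mathbb E\Delta_i\|_F^2\le C\theta_i^2D^2$. Also $\mathbb E\|E\|_F^2\le CDq$. By Markov's inequality, $E$ and $\sum\Delta_i$ have norms at most $n^{c_0/4}q$, except with probability $n^{-c_0/3}$.

These events are conditionally independent across the $\ell^2$ colors. So w.h.p. they hold for more than half of the colors. Lemmas 4.4 and 4.5 give $\|\hat G^+\|\le Cn^{-c_0/2}$ and $\hat G^+G=I+o(1)$. For each such color, the matrix in Step 5 is therefore $q\Sigma^{1/2}(I+o(1))\Sigma^{1/2}$. Taking medians proves the lemma. ∎

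### 4.4 Proof of Theorem 3.1

The loss is bounded and $\mathcal R_i(1-\epsilon)\ge n^{-2}$, so events of probability $O(n^{-10})$ can be ignored. Fix $i\in\mathcal F_c$ and condition as in (4.8). Put
$$\mathcal I=I+\theta_iG'G,\qquad \varepsilon_i=\mathcal I^{-1/2}(G'\zeta_i-\bar x_i).$$
Since $\mathbb E\bar x_i\bar x_i'=I$, (4.8) gives $\mathbb E\varepsilon_i\varepsilon_i'\preceq(1+o(1))I$.

Suppose $i$ is retained. Let $N=\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}$, $\hat{\mathcal I}=N+\hat\theta_i\hat G'\hat G$ and $x^*=(\theta_i/\hat\theta_i)\bar x_i$. Substituting (4.8) into Step 6 gives the identity
$$\Sigma^{-1/2}\hat\xi_i-x^*=\hat{\mathcal I}^{-1}\big(\hat G'\zeta_i+\theta_i\hat G'(G-\hat G)\bar x_i-Nx^*\big).$$
By Lemmas 4.1, 4.5 and 4.6, we have $N=I+o(1)$ and $\mathcal I^{-1/2}\hat{\mathcal I}\mathcal I^{-1/2}=I+o(1)$. Also $\|\sqrt{\theta_i}\,G\mathcal I^{-1/2}\|\le1$ and $\mathbb E\|\zeta_i\|^2\le2D\theta_{\max}\to0$. Hence
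$$\Sigma^{-1/2}\hat\xi_i-x^*=\mathcal I^{-1/2}(\varepsilon_i+r_i), \tag{4.9}$$
where $\|r_i\|\le o(1)(1+\|\varepsilon_i\|)+C\|\zeta_i\|$. This bound tends to zero in mean square.

For any $h\in\mathbb R^K$, ridge regression gives
$$h'\mathcal I^{-1}h=\min_f\big\{\|h-G'f\|^2+\|f\|^2/\theta_i\big\}.$$
Take $h=h_k:=G'f_k$ and minimize over multiples of $f_k$. This yields $h_k'\mathcal I^{-1}h_k\le(1+o(1))/(1+\gamma_k\theta_i)$. Each $e_k$ equals $h_k$ plus a combination of $h_0,\ldots,h_p$ with coefficients $o(1)$. Since the $\beta_k$ are comparable,
$$\sum_{k=1}^p\beta_k(\mathcal I^{-1})_{kk}\le(1+o(1))\,\mathcal R_i(1-\epsilon). \tag{4.10}$$
If $\theta$ is known, then $x^*=\bar x_i$, and (4.9) and (4.10) prove the theorem.

Suppose $\theta$ is unknown and $w_i\ge2\log^2n$. Then $i$ is retained. Replacing $x^*$ by $\bar x_i$ adds a term of squared norm at most $C\beta_1\ell\log n/w_i$. Since $\mathcal R_i(1-\epsilon)\ge\beta_1/(1+\beta_1^2w_i)$, its relative size is at most $C\ell\log n\,(w_i^{-1}+\beta_1^2)\to0$.

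Finally suppose $\theta$ is unknown and $w_i<2\log^2n$. Then $\mathcal R_i(1-\epsilon)\sim\mathbb E\|y_i\|^2$, so it suffices to show $\mathbb E\|\hat y_i\|^2=o(\beta_1)$. Either $\hat y_i=0$, or (4.9) shows that $\Sigma^{-1/2}\hat\xi_i$ equals $\mathcal I^{-1}G'Z_i$ up to $o(1)$ in mean square. The second-moment matrix of $\mathcal I^{-1}G'Z_i$ is at most $2\theta_iG'G$. For $k\ge1$, the $k$th diagonal entry of this matrix is at most $C\beta_1^2w_i\to0$. ∎

## 5 The least-favorable configuration and proof of the lower bound

Let the coordinates of $x_i$ be independent, with density $\nu(z)\propto e^{-z^2/(2\sigma^2)}$ on $[-L_0,L_0]$, where $\sigma$ makes the variance one. As $L_0\to\infty$ we have $\sigma\to1$. Fix $L_0$ so that $\sigma^4\le1+\epsilon/2$.

Enclose $[-L_0,L_0]^p$ in a fixed simplex with vertices $v_1,\ldots,v_K$. Let $\pi_i$ be the barycentric coordinates of $x_i$, and put $P_{ab}=1+v_a'\Lambda v_b$. For large $n$ this is a model in $\mathcal Q_{L_\epsilon}$ with $L_\epsilon=\sqrt p\,L_0$.

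### 5.1 Two information inequalities

The first is a weighted van Trees inequality (cf. Gill and Levit, 1995). Unlike the usual form, it stays accurate when the information is close to zero. We need this because many barely informative nodes may contribute to (1.2).

**Lemma 5.1.** *Let $z\sim\nu$ be observed through a smooth family of distributions whose Fisher information has average $J$. Then the posterior mean $\hat z$ satisfies $\mathbb E\hat z^2\le\sigma^4J/(1+\sigma^4J)$.*

*Proof.* The function $T(z)=\sigma^2(1-\nu(L_0)/\nu(z))$ lies in $[0,\sigma^2]$. Integration by parts gives $\mathbb Ezf(z)=\mathbb ET(z)f'(z)$. Take $f(z)=\mathbb E[\hat z\mid z]$ and put $q=\mathbb E\hat z^2=\mathbb Ezf(z)$. Then $\mathbb Ef^2\ge q^2$. The derivative $f'(z)$ is the conditional covariance of $\hat z$ with the score. By Cauchy–Schwarz,
$$q^2\le\sigma^4J\,\mathbb E(\hat z-f(z))^2\le\sigma^4J(q-q^2).\qquad∎$$

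The second bounds the information in one row of the graph when the other memberships are hidden.

**Lemma 5.2.** *Let $X$ be a hidden variable whose law does not depend on $z$. Given $X$, let $N_1,\ldots,N_r$ be independent Poisson variables. Their means $\lambda_j(z,X)$ are bounded above and away from zero, with bounded derivatives $\dot\lambda_j$ in $z$. Write $\langle\cdot\rangle$ and $\operatorname{Cov}$ for moments over $X$ given $(N,z)$. Put $h_j=\langle\dot\lambda_j\rangle/\langle\lambda_j\rangle$ and $\chi_j=\dot\lambda_j-h_j\lambda_j$. Then the Fisher information of $N$ about $z$ is at most*
$$\sum_j\mathbb E\frac{\langle\dot\lambda_j\rangle^2}{\langle\lambda_j\rangle}+\sum_{j,l}\mathbb E\frac{\operatorname{Cov}(\chi_j,\lambda_l)^2}{\langle\lambda_j\lambda_l\rangle}. \tag{5.1}$$

*Proof.* Let $\mathsf s=\sum_j\dot\lambda_j(N_j/\lambda_j-1)$. The score of $N$ is $\langle\mathsf s\rangle$, so the information is $\mathbb E[\mathsf s\langle\mathsf s\rangle]$. Let $D_j$ denote the change caused by increasing $N_j$ by one. Poisson summation by parts gives $\mathbb E[\mathsf sF]=\sum_j\mathbb E[\dot\lambda_jD_jF]$ for functions $F(N,X)$.

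Increasing $N_j$ reweights the posterior by $\lambda_j$. Therefore
$$D_j\langle\mathsf s\rangle=\frac{\langle\dot\lambda_j\rangle+\operatorname{Cov}(\lambda_j,\mathsf s)}{\langle\lambda_j\rangle},\qquad D_l\langle\lambda_j\rangle=\frac{\operatorname{Cov}(\lambda_j,\lambda_l)}{\langle\lambda_l\rangle},\qquad D_lh_j=\frac{\operatorname{Cov}(\chi_j,\lambda_l)}{\langle\lambda_j\lambda_l\rangle}.$$
By the first identity, the information equals the first sum in (5.1) plus $\sum_j\mathbb E[\mathsf s\,h_j(\lambda_j-\langle\lambda_j\rangle)]$. Sum by parts again and use the other two identities. The extra term becomes
$$\sum_{j,l}\mathbb E\frac{\operatorname{Cov}(\chi_j,\lambda_l)\operatorname{Cov}(\lambda_j,\chi_l)}{\langle\lambda_j\lambda_l\rangle}-\mathbb E\operatorname{Var}\Big(\sum_jh_j\lambda_j\Big).$$
Drop the variance and use $ab\le(a^2+b^2)/2$. ∎

### 5.2 A recursion for the total information

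Fix $k$. Write $\beta=\beta_k$, $z_j=x_j(k)$ and $\gamma^*=\max\{1,\gamma((1+\epsilon)\beta)\}$. Then
$$\beta^2\sum_j\frac{\theta_j^2}{1+\gamma^*\theta_j}\le\frac1{(1+\epsilon)^2},\qquad \beta^2\|\theta\|^2\le2\gamma^* . \tag{5.2}$$

We help the statistician in two ways. We reveal the coordinates other than $k$ of every $x_j$. We also replace $A$ by Poisson counts with means $-\log(1-\Omega_{ij})$; the indicators that these counts are nonzero have the law of $A$.

For a set $I$ and a time $t\ge0$, reveal in addition $z_j$ for $j\in I$, and each other $z_j$ at an independent exponential time of rate $\theta_j$. Let $\hat z_j$ be the posterior mean at time $t$, and put
$$S(I,t)=\sum_j\theta_j\,\mathbb E\hat z_j^2 .$$
For $i\notin I$, let $q_i(I,t)$ be the value of $\mathbb E\hat z_i^2$ when $z_i$ itself is never revealed. Both quantities increase with $t$. Put $\eta=(\log n)^{-3}$.

**Lemma 5.3.** *Uniformly in $I$, $t$ and $i\notin I$, we have $q_i(I,t)\le\theta_i\Gamma/(1+\theta_i\Gamma)$, where*
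$$\Gamma=(\sigma^4+o(1))\,\beta^2S(I\cup\{i\},t+\eta)+o(\gamma^*).$$

*Proof.* Only row $i$ of the counts depends on $z_i$. At a time $u\in[t,t+\eta]$, condition on the other observations and apply Lemma 5.2. Its posterior $\langle\cdot\rangle_u$ is the one that defines $S(I\cup\{i\},u)$.

Put $c_j=\theta_i\theta_j$. Then $\lambda_j=-\log(1-c_j(b_j+\beta z_iz_j))$, where $b_j=1+o(1)$ is known. Let $\lambda_j^0$ be the value at $z_j=0$. For a known number $c_j'=(1+o(1))c_j$,
$$\lambda_j=(1+o(1))c_j,\qquad \dot\lambda_j=c_j'\beta z_j+O(c_j^2\beta^2),\qquad \lambda_j-\lambda_j^0=c_j'\beta z_iz_j+O(c_j^2\beta^2).$$
By (5.2), $\beta^4\sum_jc_j^3\le\theta_i\theta_{\max}^3\gamma^*$. Write $S^+=S(I\cup\{i\},t+\eta)$. The first sum in (5.1) is then at most
$$\theta_i\big[(1+o(1))\beta^2S^++o(\gamma^*)\big].$$

For the second sum, note that $|h_j|\le1$. So it suffices to bound it with $\chi_j$ replaced by $\varphi_j$, where $\varphi_j$ is either $\dot\lambda_j$ or $\lambda_j-\lambda_j^0$. The only hidden variable in $\lambda_l$ is $z_l$. Hence
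$$\operatorname{Cov}_u(\varphi_j,\lambda_l)^2\le Cc_l^2\beta^2\operatorname{Var}_u\big(\langle\varphi_j\mid z_l\rangle_u\big).$$
Since $z_l$ is revealed at rate $\theta_l$,
$$\frac d{du}\mathbb E\langle\varphi_j\rangle_u^2=\sum_l\theta_l\,\mathbb E\operatorname{Var}_u\big(\langle\varphi_j\mid z_l\rangle_u\big).$$
The average of the second sum over $u\in[t,t+\eta]$ is therefore at most
$$\frac{C\beta^2\theta_i}\eta\sum_j\frac{\mathbb E\langle\varphi_j\rangle_{t+\eta}^2}{c_j}\le\frac{C\beta^2\theta_{\max}}\eta\;\theta_i(\beta^2S^++\gamma^*),$$
and $\beta^2\theta_{\max}/\eta\to0$. Apply Lemma 5.1 at a time $u$ where the second sum is at most its average, and use $q_i(I,t)\le q_i(I,u)$. ∎

### 5.3 Proof of Theorem 3.2

*Part (a).* Let $M=\lceil\log^2n\rceil$. For $0\le r\le M$, put
$$s_r=\max_{|I|\le M+r}\beta^2S(I,r\eta),\qquad \Gamma_r=\max\{\gamma^*,(1+\epsilon)s_r\}.$$
For large $n$, Lemma 5.3 gives
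$$q_i(I,r\eta)\le\frac{\theta_i\Gamma_{r+1}}{1+\theta_i\Gamma_{r+1}}\qquad\text{for }r<M,\ |I|\le M+r,\ i\notin I. \tag{5.3}$$
A node $j\notin I$ is revealed by time $r\eta$ with probability at most $M\eta\theta_j$. Using (5.2), $\Gamma_{r+1}\ge\gamma^*$ and $M\eta\to0$,
$$s_r\le\beta^2\sum_j\frac{\theta_j^2\Gamma_{r+1}}{1+\theta_j\Gamma_{r+1}}+2M\beta^2\theta_{\max}+M\eta\beta^2\|\theta\|^2\le\frac{\Gamma_{r+1}}{(1+\epsilon)^2}+o(\gamma^*).$$
So $\Gamma_r\le\max\{\gamma^*,\Gamma_{r+1}/(1+\epsilon/2)\}$. Since $s_M\le n$ and $M\gg\log n$, this forces $\Gamma_1=\gamma^*$.

By (5.3) with $r=0$, the Bayes error for $z_i$ is at least $1/(1+\gamma^*\theta_i)$. Since $\theta_{\max}\to0$, this equals $(1-o(1))/(1+\gamma((1+\epsilon)\beta_k)\theta_i)$. Multiply by $\beta_k$ and sum over $k$.

*Part (b).* We show that the rotation in the loss can be learned from $M$ revealed nodes. Rescale all vectors by $\beta_1^{-1/2}$, so that $\|y_i\|\le L_\epsilon$. Projecting $\hat y_i$ onto the same ball does not increase the loss. Write $\mathcal L(O)=\sum_ig_i\|\hat y_i-Oy_i\|^2$, with minimizer $O_*$ and residuals $r_i=\hat y_i-O_*y_i$.

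Sample $M$ nodes independently from $g$. Let $\mathcal L_M$ be the sample version of $\mathcal L$, and let $\hat O$ minimize it. By Hoeffding's inequality, w.h.p. both $\sum_ig_iy_iy_i'$ and its sample version are within $o(1)$ of $\Lambda/\beta_1$. On this event the triangle inequality gives $\|\hat O-O_*\|^2\le C\mathcal L_M(O_*)$.

Let $E_M$ be the difference between $\sum_ig_ir_iy_i'$ and its sample version. Expanding the squares and using $\mathcal L_M(\hat O)\le\mathcal L_M(O_*)$ gives
$$\mathcal L(\hat O)-\mathcal L(O_*)\le o(1)\|\hat O-O_*\|^2+C\|\hat O-O_*\|\,\|E_M\|_F .$$
Over the sampling, $\mathcal L_M(O_*)$ has mean $\mathcal L(O_*)$, and $\|E_M\|_F^2$ has mean at most $C\mathcal L(O_*)/M$. Hence
$$\mathbb E\mathcal L(\hat O)\le(1+o(1))\,\mathbb E\mathcal L(O_*)+O(n^{-10}).$$
Now $\hat O'\hat y_i$ is an estimator of $y_i$ based on $A$ and the sampled memberships. Node $i$ is outside the sample with probability at least $1-Mg_i=1-o(1)$. Apply part (a) to each $i$ and undo the rescaling. The term $O(n^{-10})$ is negligible because $\mathcal R_g(1+\epsilon)/\beta_1\ge1/(1+n)$. ∎

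## 6 Discussions

In the regime studied here, the $n$ degree parameters affect the risk at a node only through its own degree and one number $\gamma(\beta_k)$ for each eigenvalue. The average degree determines this number when $\beta^2\bar d$ is large, but not in general. The weights that attain the risk are proportional to $1/(w_j+w_*)$. They have the form of a regularized degree normalization, with the critical degree in place of the average degree.

Several cases remain outside our results. We assume $\beta_1\to0$, fixed $K$, positive definite $P$ and squared loss. The upper bound needs all eigenvalues to be above the threshold, and adaptation to unknown $\theta$ is proved only for $\beta_1\le(\log n)^{-2}$. We estimate memberships up to a rotation, and we locate the vertices only under the conditions of the remark in Section 3.3. Finally, memberships are independent of degrees. If the communities have different degree distributions, we expect a matrix equation to replace (1.2).
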